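# Pyramidal tours and the Held–Karp bound for the symmetric traveling salesman problem

Claude

*Autonomous unpublished manuscript*

## Scope and purpose

Many solvable cases of the traveling salesman problem (TSP) rest on a proof that some optimal tour is pyramidal. Each case has its own test, and each assumes that the nodes have been suitably numbered. For symmetric costs, we show that the classical subtour linear program gives the optimal tour length in every such case that is closed under deletion of nodes, and in a larger class as well. This linear program makes no use of the numbering.

## Abstract

For every symmetric cost matrix, with missing edges allowed, and every numbering of its $n$ nodes, we bound the difference between the best pyramidal tour and the Held–Karp bound by the positive parts of $n-3$ *defects*. Each defect measures the cost of removing one peak from a cycle on a subset of the nodes. If no defect is positive, the Held–Karp bound equals the optimal tour length. This holds whenever all principal submatrices are pyramidally solvable. Up to reversal of the numbering, it also holds under the symmetric Demidenko, Van der Veen, Baki–Kabadi and Warren conditions.

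It follows that, for symmetric matrices, one polynomially testable sufficiency condition contains every sufficiency condition inherited by principal submatrices. On all these classes the optimal tour length can be computed in polynomial time without knowing the numbering. An optimal tour is obtained too when all defects are negative. Examples show that symmetry is needed, and that heredity under upper and lower minors is not enough.

*Keywords:* Traveling salesman problem; Pyramidal tour; Hereditary property; Subtour polytope; Held–Karp bound

## 1. Introduction

A tour on the nodes $1,\dots,n$ is pyramidal if it climbs from $1$ to $n$ through increasing nodes and returns through decreasing nodes. A best such tour can be computed in $O(n^2)$ time [13]. Conditions under which it is optimal among all tours were given by Demidenko [10], Van der Veen [20], Warren [21], Baki and Kabadi [1], Oda [17] and Baki [2], among others. See [4] for a survey.

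Baki and Kabadi [1] organized several of these results around the notion of a hereditary matrix property. Their paper leaves two general questions. The first is how far polynomially testable sufficiency conditions can be extended. The second is what can be done when the right numbering is not supplied. The second question has been approached by recognizing one class at a time. For example, Çela, Deineko and Woeginger [5] recognize permuted symmetric Demidenko matrices in $O(n^4)$ time.

We treat both questions for symmetric matrices through the subtour linear program [8], whose value $\mathrm{HK}$ is the Held–Karp bound [16]. Write $\mathrm{OPT}$ for the optimal tour length and $\mathrm{PYR}$ for the length of a best pyramidal tour. Our main result, Theorem 1, is that every symmetric matrix satisfies

$$
\mathrm{HK}\;\le\;\mathrm{OPT}\;\le\;\mathrm{PYR}\;\le\;\mathrm{HK}+\sum_{k=3}^{n-1}\max\{\Delta_k,0\}.
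$$

Here $\Delta_k$ is the worst cost of removing the peak $k$ from a cycle through $k$, $k+1$ and $n$ in which $k$ is the second largest peak. The defects refer only to cycles, and no system of inequalities on the matrix is assumed. Thus any exchange argument that removes such a peak at no cost, on every subset of the nodes, also proves that the linear program is exact.

The equation $\mathrm{HK}=\mathrm{PYR}$ is therefore a polynomial test that covers all such arguments at once. Moreover, $\mathrm{HK}$ does not depend on the numbering, so the optimal length can be found without recognizing anything.

The results have two limits. They concern symmetric matrices only. Also, when the numbering is unknown and some defect is zero, we obtain the optimal length but do not always obtain a tour. The recognition problem that [1] poses for its property $P_1$ is not settled here.

Removing peaks from the top down is the idea behind Lemma 1 of [1]. Uncrossing of tight cuts is standard [7]. Paths that enter each member of a laminar family at most once are used in [19]. Exactness of the linear program for Kalmanson matrices follows from their decomposition into circular cuts [6]. Fonlupt and Naddef [12] characterized the graphs on which the cut relaxation of the graphical TSP is exact for all nonnegative costs. The convex hull of the pyramidal tours is studied in [3]. We know of no earlier result that derives exactness from heredity. The main new step is Lemma 3, which finds, inside a fractional solution, a cycle on which an ordinary tour exchange can be carried out.

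Section 2 collects definitions and basic results. Section 3 constructs the cycle, and Section 4 proves the bound. Section 5 treats the known conditions. Section 6 gives the common generalization and its consequences, and Section 7 gives two counterexamples.

## 2. Notation, definitions and basic results

Let $N=\{1,\dots,n\}$ with $n\ge4$, and let $[k]=\{1,\dots,k\}$. The cost matrix $C$ is symmetric. Its off-diagonal entries are rational or $+\infty$, and $G$ is the graph of the finite entries. All cycles lie in $G$, are simple, and have at least three nodes. A tour is a cycle on $N$. A minimum over the empty set is $+\infty$, and a maximum over the empty set is $-\infty$.

A *peak* of a cycle is a node larger than both its neighbours, and a *valley* is a node smaller than both. A cycle has equally many peaks and valleys. It is *pyramidal* if it has only one peak.

**Definition 1.** For $S\subseteq N$ with $|S|\ge3$, let $\mathrm{OPT}(S)$ be the least cost of a cycle with node set $S$, and let $\mathrm{PYR}(S)$ be the least cost of a pyramidal one. We omit $S$ when $S=N$. The matrix is *pyramidally solvable* if $\mathrm{PYR}=\mathrm{OPT}$. It is *totally pyramidal* if $\mathrm{PYR}(S)=\mathrm{OPT}(S)$ for every $S$.

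**Definition 2.** For $3\le k\le n-1$, let $\mathcal Z_k$ be the set of cycles that contain $k$, $k+1$ and $n$ and have $k$ as their second largest peak. A *repair* of $Z\in\mathcal Z_k$ is a cycle on the same node set with no peak in $\{k,\dots,n-1\}$. The $k$th *defect* is

$$
\Delta_k=\max_{Z\in\mathcal Z_k}\ \min\{C(Z')-C(Z):\ Z'\text{ is a repair of }Z\}.
$$

The matrix has *property H* if $\Delta_k\le0$ for all $k$. It has property H *strictly* if $\Delta_k<0$ for all $k$.

Let $x$ be a vector indexed by the edges of $G$, with cost $C(x)=\sum_e C(e)x_e$. For disjoint $A,B\subseteq N$, let $x(A,B)$ be the total weight of the edges between $A$ and $B$, and put $d_x(A)=x(A,N\setminus A)$. Then

$$
d_x(A\cup B)=d_x(A)+d_x(B)-2x(A,B). \tag{1}
$$

We identify a cycle $Z$ with its incidence vector. The number $d_Z(A)$ is always even.

The *subtour polytope* is

$$
\Pi=\{x\ge0:\ d_x(\{v\})=2\ \ (v\in N),\quad d_x(A)\ge2\ \ (\emptyset\ne A\subsetneq N)\},
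$$

and $\mathrm{HK}=\min\{C(x):x\in\Pi\}$. Every tour lies in $\Pi$, so $\mathrm{HK}\le\mathrm{OPT}\le\mathrm{PYR}$. The value $\mathrm{HK}$ and, if $\Pi\neq\emptyset$, an optimal vertex of $\Pi$ can be computed in polynomial time [15].

For $x\in\Pi$, the *support* of $x$ is the graph of the edges with $x_e>0$. A set $A$ is *tight* if $d_x(A)=2$. Two sets $A,B$ *cross* if their four *corners*

$$
K_1=A\cap B,\qquad K_2=A\setminus B,\qquad K_3=N\setminus(A\cup B),\qquad K_4=B\setminus A
$$

are all nonempty. Complementing a set affects neither tightness nor crossing.

**Fact 1.** *Let $x\in\Pi$.*

(i) *Every tight set induces a connected subgraph of the support.*

(ii) *If two tight sets cross, then their corners are tight and $x(K_1,K_3)=x(K_2,K_4)=0$.*

Part (i) follows from (1). Part (ii) follows from the identity $d_x(A)+d_x(B)=d_x(K_1)+d_x(K_3)+2x(K_2,K_4)$, together with the same identity for $A$ and $N\setminus B$.

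**Observation 1.** *Let $Z$ be a cycle through $n$ and a node $k<n$. Then $Z$ has no peak in $\{k+1,\dots,n-1\}$ if and only if $d_Z([m])=2$ for all $k\le m\le n-1$.*

Indeed, the nodes of $Z$ above $m$ form $d_Z([m])/2$ subpaths, and the largest node of each is a peak. Conversely, a peak $p$ with $k<p<n$ is by itself one such subpath for $m=p-1$, and $n$ lies in another.

**Lemma 1.** *If $x\in\Pi$ and the sets $[1],\dots,[n-1]$ are all tight, then $x$ is a convex combination of pyramidal tours.*

**Proof.** By (1), $x([k-1],\{k\})=1$ for $2\le k\le n-1$. Direct every edge towards its larger end. Then node $1$ has outflow $2$, node $n$ has inflow $2$, and every other node has inflow and outflow $1$.

These are the equations of a transportation problem, so $x$ is a convex combination of nonnegative integer solutions. An integer solution consists of two increasing paths from $1$ to $n$ that together visit every other node exactly once. This is a pyramidal tour. □

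## 3. Cycles inside a fractional solution

**Definition 3.** A cycle $Z$ *fits* $x\in\Pi$ if it lies in the support of $x$ and $d_Z(A)\le2$ for every tight set $A$.

It is enough to check this on a family without crossings.

**Lemma 2.** *Let $\mathcal L$ be a maximal family of pairwise noncrossing tight sets for $x\in\Pi$. If a cycle $Z$ in the support satisfies $d_Z(A)\le2$ for all $A\in\mathcal L$, then $Z$ fits $x$.*

**Proof.** Let $A$ be tight. We use induction on the number of members of $\mathcal L$ that cross $A$. If there are none, then $A\in\mathcal L$ by maximality.

Otherwise let $B\in\mathcal L$ cross $A$. We claim that any $D\in\mathcal L$ that crosses a corner of $A,B$ also crosses $A$. After complementing $A$ or $B$, we may take the corner to be $K_1$. Since $D$ does not cross $B$, after complementing $D$ we may assume that $D\subseteq B$ or $D\cap B=\emptyset$. In the second case $D$ cannot cross $K_1$. In the first case,

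$$
D\cap A=D\cap K_1,\quad D\setminus A=D\setminus K_1,\quad A\setminus D\supseteq K_2,\quad N\setminus(A\cup D)\supseteq K_3,
$$

and the claim follows.

The set $B$ crosses $A$ but no corner. By Fact 1(ii) and induction, therefore, $d_Z(K_i)\le2$ for each $i$.

Let $z_i$ be the number of edges of $Z$ between $K_i$ and $K_{i+1}$, with indices modulo $4$. By Fact 1(ii), no other edge of $Z$ joins different corners. Thus $z_{i-1}+z_i\le2$ for each $i$, and $d_Z(A)=z_2+z_4$. If this even number exceeds $2$, then $z_2=z_4=2$ and $z_1=z_3=0$. Then $Z$ meets both $K_2\cup K_3$ and $K_4\cup K_1$ but has no edge between them. This is impossible for a cycle. □

**Lemma 3.** *Let $3\le k\le n-1$ and $x\in\Pi$. Suppose that $[k],\dots,[n-1]$ are tight and $[k-1]$ is not. Then some cycle in $\mathcal Z_k$ fits $x$.*

**Proof.** Put $T=\{k+1,\dots,n\}$. By (1),

$$
d_x([k-1])=d_x(T\cup\{k\})=4-2x(\{k\},T). \tag{2}
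$$

Hence $x(\{k\},T)<1$.

Extend $[k],\dots,[n-1]$ to a maximal family $\mathcal L$ of pairwise noncrossing tight sets. This family contains all singletons and is closed under complementation. Let $\mathcal L_0$ consist of the members that avoid $n$. Any two of them are disjoint or nested.

Call a member of $\mathcal L_0$ *separating* if it contains $k$. Call the maximal members among the remaining ones *blocks*. The blocks partition $N\setminus\{k,n\}$. Each block lies inside or outside each separating set. In particular, every node $m$ with $k<m<n$ is a block by itself, since $[m-1]$ and $[m]$ are separating.

*Step 1: two paths through the blocks.* In the support, contract each block to a node, keeping parallel edges, and regard $x$ as a capacity. Every cut has capacity at least $2$, so there is a flow of value $2$ from $k$ to $n$. Choose one without directed cycles. It has the following properties.

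(a) The cut around a separating set has capacity $2$. So the flow saturates all its edges in the outward direction, and no flow enters a separating set.

(b) The edges at a block have total capacity $2$. So at most one unit passes through each block.

(c) If $k+1<n$, then exactly one unit passes through $k+1$. Indeed, $[k]$ and $[k+1]$ are tight, so $x([k],\{k+1\})=1$ by (1). Now apply (a) and (b).

Consider the acyclic network formed by the arcs with positive flow, with capacity $1$ on each block. By integrality of network flows, our flow is a convex combination, with positive coefficients, of integer flows of value $2$ in this network. Each integer flow consists of two paths from $k$ to $n$ with no block in common. By (c), each passes through $k+1$.

The total flow on the edges from $k$ to $T$ is less than $1$. Hence one of the integer flows uses none of these edges. Fix its two paths. By (a), each of them leaves every separating set exactly once and never returns.

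*Step 2: expanding the blocks.* Every block has a spanning tree, in the support, in which each member of $\mathcal L_0$ inside the block induces a subtree. To build it, process these members in order of size. For a member $A$ with $|A|>1$, the trees of its maximal proper submembers partition $A$. By Fact 1(i), they can be joined into one tree by support edges inside $A$.

Wherever one of our two paths visits a block, insert the tree path from the node of entry to the node of exit. The two expanded paths share only $k$ and $n$, and neither is the single edge $\{k,n\}$. So they form a cycle $Z$ in the support.

A nonseparating member of $\mathcal L_0$ meets $Z$ in a subpath or not at all. A separating member $A$ has $d_Z(A)=2$. By Lemma 2, $Z$ fits $x$.

The cycle $Z$ contains $k$, $k+1$ and $n$. By Observation 1, it has no peak strictly between $k$ and $n$. Neither neighbour of $k$ lies in $T$, so $k$ is a peak. Thus $Z\in\mathcal Z_k$. □

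## 4. The Held–Karp bound and the defects

**Theorem 1.** *For every symmetric cost matrix,*

$$
\mathrm{PYR}\ \le\ \mathrm{HK}+\sum_{k=3}^{n-1}\max\{\Delta_k,0\}. \tag{3}
$$

*In particular, property H implies $\mathrm{HK}=\mathrm{OPT}=\mathrm{PYR}$. If property H holds strictly, then every optimal vertex of $\Pi$ is a pyramidal tour.*

**Proof.** We may assume that $\Pi\ne\emptyset$ and that no defect is $+\infty$. For $2\le k\le n-1$, put

$$
F_k=\{x\in\Pi:\ [k],\dots,[n-1]\text{ are tight}\},\qquad h_k=\min\{C(x):x\in F_k\}.
$$

The sets $[1]$ and $[n-1]$ are always tight. Hence $h_{n-1}=\mathrm{HK}$, and $h_2\ge\mathrm{PYR}$ by Lemma 1.

Fix $k\ge3$ with $F_k\ne\emptyset$. Let $T=\{k+1,\dots,n\}$, and choose $\lambda\ge0$ with $\lambda>\Delta_k$. Let $y$ minimize

$$
\varphi(x)=C(x)-\lambda\,x(\{k\},T)
$$

over $F_k$. We show that $y\in F_{k-1}$.

Suppose not. By Lemma 3, some $Z\in\mathcal Z_k$ fits $y$. Take a repair $Z'$ with $C(Z')-C(Z)\le\Delta_k$, and put

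$$
y'=y+\varepsilon(Z'-Z).
$$

For small $\varepsilon>0$, we have $y'\in F_k$, for the following reasons.

- We have $y'\ge0$, because $Z$ lies in the support of $y$.
- The degrees are unchanged, because $Z$ and $Z'$ have the same node set.
- A cut that is not tight for $y$ keeps weight greater than $2$.
- Let $A$ be tight for $y$. Then $d_Z(A)$ is $0$ or $2$. In the latter case the common node set meets both $A$ and its complement, so $d_{Z'}(A)\ge2$. In both cases $d_{y'}(A)\ge2$.
- For $k\le m\le n-1$, Observation 1 gives $d_Z([m])=d_{Z'}([m])=2$. So $[m]$ stays tight.

The cycle $Z$ has no edge from $k$ to $T$, whereas $Z'$ has at least one. Therefore

$$
\varphi(y')-\varphi(y)\le\varepsilon(\Delta_k-\lambda)<0,
$$

which contradicts the choice of $y$.

Thus $y\in F_{k-1}$, and $y(\{k\},T)=1$ by (2). Since $\varphi\le C$ on $F_k$, we get

$$
h_{k-1}\le C(y)=\varphi(y)+\lambda\le h_k+\lambda.
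$$

Letting $\lambda$ decrease to $\max\{\Delta_k,0\}$ and summing over $k$ proves (3).

If every $\Delta_k$ is negative, we may take $\lambda=0$ throughout. The argument then shows that every minimizer of $C$ over $F_k$ lies in $F_{k-1}$. So every minimizer over $\Pi$ lies in $F_2$, and Lemma 1 proves the last assertion. □

**Corollary 1.** *Let $C$ be symmetric, and let $D\ge0$ be such that $\mathrm{PYR}(S)\le\mathrm{OPT}(S)+D$ for every $S$. Then*

$$
\mathrm{PYR}\le\mathrm{HK}+(n-3)D.
$$

*Every totally pyramidal symmetric matrix has property H. It has property H strictly if, on every node set, all cheapest cycles are pyramidal.*

**Proof.** Let $Z\in\mathcal Z_k$ have node set $S$. A cheapest pyramidal cycle on $S$ is a repair of $Z$ and costs at most $C(Z)+D$. Hence $\Delta_k\le D$. Under the last hypothesis, $Z$ is not a cheapest cycle on $S$, so $\Delta_k<0$. □

## 5. The conditions of Demidenko, Van der Veen and Warren

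In this section all entries are finite. The symmetric forms of the conditions are stated in Appendix A.

Van der Veen's inequalities involve consecutive nodes, and need not hold in a principal submatrix. To see that pyramidal solvability is inherited all the same, we use a condition that does pass to submatrices. A related use of parity appears in [9].

**Lemma 4.** *Let $C$ be symmetric. Suppose that the nodes can be given two colours so that, for all $i<j<k<l$,*

$$
C(i,j)+C(k,l)\le
\begin{cases}
C(i,k)+C(j,l)&\text{if $j$ and $k$ have the same colour,}\\
C(i,l)+C(j,k)&\text{otherwise.}
\end{cases} \tag{4}
$$

*Then $C$ is totally pyramidal.*

**Proof.** The hypothesis passes to principal submatrices, so it suffices to treat $N$. Among the optimal tours, choose one that minimizes the sum of $|u-w|$ over its edges $\{u,w\}$. Suppose it is not pyramidal, and let $v>1$ be its largest valley.

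Each maximal subpath on nodes above $v$ rises to one peak and then falls. The two neighbours of $v$ lie in different such subpaths, since otherwise the tour would miss node $1$. Let the peaks of these subpaths be $p<q$. In a suitable orientation, the tour contains four consecutive monotone paths:

- $U_2$, rising from a node below $v$ to $q$;
- $D_2$, falling from $q$ to $v$;
- $U_1$, rising from $v$ to $p$;
- $D_1$, falling from $p$ to a node below $v$.

Consider either of the pairs $(U_1,U_2)$ and $(D_1,D_2)$. Its two paths are disjoint. List their nodes in the interval $[v,p]$ in increasing order, and let $z<z'$ be consecutive in the list. Each path has exactly one edge spanning $[z,z']$, and the ends of these two edges are $i<z<z'<l$ for some $i,l$.

The two edges are traversed in the same direction. Replacing them by $\{i,z\}$ and $\{z',l\}$ therefore gives a tour, and it has a smaller sum of differences. So the replacement strictly increases the cost.

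If $z$ and $z'$ lie on the same path, the old edges are $\{z,z'\}$ and $\{i,l\}$. Then (4) forces $z$ and $z'$ to have the same colour. If they lie on different paths, the old edges are $\{i,z'\}$ and $\{z,l\}$, and (4) forces different colours.

In the first pair, $v$ and $p$ both lie on $U_1$, so they have the same colour. In the second pair they lie on different paths, so they have different colours. This is a contradiction. □

**Theorem 2.** *A symmetric matrix is totally pyramidal if it satisfies the Demidenko condition, the Van der Veen condition, one of the four Baki–Kabadi sets, or property $P_1$ of [1].*

**Proof.** The Demidenko condition is (4) with a single colour.

Suppose the Van der Veen condition holds. Adding $r_i+r_j$ to each $C(i,j)$ affects neither that condition nor (4). So we may assume that $C(j,j+1)=0$ for all $j$. The condition then reads

$$
C(i,l)\ge C(i,j)+C(j+1,l)\qquad(i<j<j+1<l).
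$$

Taking $l=j+2$, or $i=j-1$, shows that moving one end of an edge two steps inward never increases its cost, as long as that end stays on its own side of the other.

Colour the nodes by parity, and let $i<j<k<l$. If $k-j$ is even, then $C(i,j)\le C(i,k)$ and $C(k,l)\le C(j,l)$. If $k-j$ is odd, then $C(j,k)\ge C(j,j+1)=0$ and

$$
C(i,l)\ge C(i,j)+C(j+1,l)\ge C(i,j)+C(k,l).
$$

So (4) holds.

As noted in Appendix A, each remaining condition implies one of these two for symmetric matrices. □

We next consider conditions that rest on reconnecting four pieces of a cycle. A cycle $Z\in\mathcal Z_k$ can be written in cyclic order as $(U,P',k,P)$, where:

- $U$ is the path on the nodes above $k$. It has $n$ as its only peak, and runs from $k+1$ to some node $j$. Here $j>k+1$, unless $k=n-1$ and $U$ is the single node $n$.
- $P'$ runs from $a'$ to $b'$, and $P$ runs from $b$ to $a$. These are disjoint paths in $[k-1]$, and either may be a single node.

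The four edges linking the pieces cost

$$
C(j,a')+C(b',k)+C(k,b)+C(a,k+1). \tag{5}
$$

**Definition 4.** A symmetric matrix has *property $P_4^*$* if the following holds for all such $k,j,a,b,a',b'$. The four pieces, keeping their directions, can be put in a cyclic order in which $k$ is next to $U$ and the linking edges cost at most (5).

This is the test in property $P_4$ of [1], with two changes. It is required only when one end of $U$ is $k+1$. It also includes the case $a=b$, $a'=b'$, which is omitted there.

**Theorem 3.** *Property $P_4^*$ implies property H. A symmetric matrix that satisfies any of Warren's eight sets of conditions has property H, either in the given numbering or in the reverse numbering.*

**Proof.** The reconnection in Definition 4 is a repair of $Z$, which proves the first assertion.

Warren's sets I and III contain the inequalities (W1) of Appendix A. These say that the order $(k,U,P',P)$ costs no more than (5). His sets V and VII contain (W2), which says the same of the order $(k,U,P,P')$. The even-numbered sets are the odd-numbered ones for the reverse numbering. □

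Property H reaches well beyond the totally pyramidal matrices. Let $B$ be any symmetric $m\times m$ matrix whose entries have absolute value at most $\beta>0$. Place $B$ on the odd nodes of $\{1,\dots,2m-1\}$, set $C(k,k+1)=-5\beta k$, and set all other entries to zero. The left side of (W1) is then at most $2\beta-5\beta k$, and the right side is at least $3\beta-5\beta k$.

So every symmetric matrix is a principal submatrix of one with property H. Taking for $B$ the matrix of Example 1 below gives a matrix with property H that is not totally pyramidal under any numbering.

## 6. A common generalization

**Definition 5.** A symmetric matrix has *property L* if $\mathrm{HK}=\mathrm{PYR}$.

**Theorem 4.** (i) *Property L can be tested in polynomial time, and it implies pyramidal solvability.*

(ii) *Every symmetric matrix with property H, in the given or the reverse numbering, has property L. This includes all the matrices of Theorems 2 and 3.*

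(iii) *Let $\mathcal P$ be any property of symmetric matrices that passes to principal submatrices of order at least three. Then $\mathcal P$ is sufficient for pyramidal solvability if and only if it implies property L.*

**Proof.** Both $\mathrm{HK}$ and $\mathrm{PYR}$ are computable in polynomial time, and $\mathrm{OPT}$ lies between them. This proves (i).

Reversing the numbering changes neither value. So (ii) follows from Theorem 1, together with Corollary 1 and Theorems 2 and 3.

If $\mathcal P$ is sufficient, then every matrix with $\mathcal P$ is totally pyramidal. It therefore has property L, by Corollary 1 and (ii); order three is trivial. The converse follows from (i). □

No assumption is made in (iii) about how $\mathcal P$ is described, or about whether it can be tested efficiently.

We now turn to instances whose numbering is unknown.

**Theorem 5.** *Let $C$ be symmetric, and suppose that some numbering of the nodes gives it property H. Then $\mathrm{OPT}$ can be computed in polynomial time from $C$ alone. Suppose in addition that a tour exists, and that either such a numbering gives property H strictly or the subtour linear program has a unique optimal solution. Then an optimal tour can also be computed in polynomial time from $C$ alone.*

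**Proof.** The linear program does not depend on the numbering, and its value is $\mathrm{OPT}$ by Theorem 1. Compute an optimal vertex. In the strict case it is a tour, by Theorem 1. If the optimal solution is unique, it must be the optimal tour, because that tour has cost $\mathrm{HK}$. □

Allowing missing edges gives a result for the bottleneck objective.

**Corollary 2.** *Let $C$ be symmetric. Suppose that, under some numbering, every node set that carries a cycle has a pyramidal cycle among those minimizing the largest edge cost. Then the optimal bottleneck value of a tour is the least entry $\theta$ for which the edges of cost at most $\theta$ support a point of $\Pi$. It can be computed in polynomial time without the numbering.*

**Proof.** Give those edges cost $0$ and all other edges cost $+\infty$. The resulting matrix is totally pyramidal. By Corollary 1, it has a tour exactly when its subtour polytope is nonempty. □

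For metric costs there are two further consequences. In the *traveling salesman game* with home node $r$, a coalition $S\subseteq N\setminus\{r\}$ pays the length of a shortest closed walk through $S\cup\{r\}$. A *core allocation* divides $\mathrm{OPT}$ among the nodes of $N\setminus\{r\}$ so that no coalition is charged more than it would pay alone. Okamoto [18] showed that one exists for symmetric Monge matrices and for Kalmanson matrices. The allocation below comes from the dual linear program, as in [11].

**Corollary 3.** *Let $C$ be finite, symmetric and nonnegative, and let it satisfy the triangle inequality. If some numbering gives it property H, then:*

(i) *an optimal tour is a cheapest 2-edge-connected spanning multigraph;*

(ii) *the traveling salesman game has a core allocation for every home node.*

**Proof.** For such costs, dropping the degree equations from $\Pi$ does not change the minimum [14]. Every 2-edge-connected spanning multigraph satisfies the remaining constraints, so it costs at least $\mathrm{HK}=\mathrm{OPT}$. This proves (i).

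By duality there are numbers $z_A\ge0$, for $\emptyset\ne A\subseteq N\setminus\{r\}$, with $2\sum_A z_A=\mathrm{OPT}$. They have the property that, for each edge $e$, the sum of $z_A$ over the sets containing exactly one end of $e$ is at most $C(e)$.

Charge node $v$ the amount $\sum_{A\ni v}2z_A/|A|$. The charges add up to $\mathrm{OPT}$. A coalition $S$ is charged at most $2\sum_{A\cap S\ne\emptyset}z_A$. A closed walk through $S\cup\{r\}$ crosses the cut around each such $A$ at least twice, so it costs at least this much. □

## 7. Limits of the result

Heredity in [1] is defined by minors. An upper minor is the problem of finding a cheapest path between two distinct nodes above $k$ whose interior consists of all of $[k]$. Lower minors are defined by reversing the numbering. The first example shows that Corollary 1 needs more than this: we must also be able to delete nodes.

**Example 1.** Let $C$ be the matrix

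$$
\begin{array}{rrrrrr}
0&-1&0&1&0&1\\
-1&0&1&0&1&0\\
0&1&0&-1&0&1\\
1&0&-1&0&1&0\\
0&1&0&1&0&-1\\
1&0&1&0&-1&0
\end{array}
$$

Put weight $1$ on the three edges of cost $-1$, and weight $1/2$ on the six edges joining nodes of equal parity. This is the familiar half-integral point of $\Pi$ on six nodes, and it costs $-3$.

A tour has an even number of edges between odd and even nodes, so it costs at least $-2$. The pyramidal tour $(1-2-4-6-5-3-1)$ attains this value. Hence $\mathrm{HK}<\mathrm{OPT}=\mathrm{PYR}$.

Nevertheless, all upper minors are pyramidally solvable.

- For $k=4$, delete the edge $\{5,6\}$ from the tour above.
- For $k=3$, a nonpyramidal path has the form $(i-1-3-2-j)$, up to direction. The path $(i-1-2-3-j)$ costs no more, because $C(3,j)\le1\le1+C(2,j)$.
- Smaller minors are trivial.

The matrix is unchanged by reversal of the numbering, so its lower minors are pyramidally solvable too. Property H fails at the cycle $(6-5-3-4-2-6)$, which omits node $1$.

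**Example 2.** Symmetry cannot be dropped. Consider the directed instance

$$
\begin{array}{cccc}
0&1&3&3\\
1&0&1&3\\
2&2&0&1\\
4&2&1&0
\end{array}
$$

Its four pyramidal tours each cost $7$, and the other two tours cost $8$ and $12$. Thus all its principal submatrices are pyramidally solvable.

Put weight $1/2$ on every arc except $(1,3)$, $(2,4)$, $(3,2)$ and $(4,1)$. Every node then has indegree and outdegree $1$, and the arcs between any two nodes have total weight at most $1$. On four nodes, these are all the constraints of the directed subtour relaxation. The cost of this point is $6$.

## Appendix A

The conditions below are the symmetric forms of those used in Section 5. The names of the sets follow Appendix A of [1].

**Demidenko condition** [10]. For all $i<j<k<l$,

$$
C(i,j)+C(k,l)\le C(i,k)+C(j,l).
$$

The inequalities with $k=j+1$ imply the others by summation.

**Van der Veen condition** [20]. For all $i<j<j+1<l$,

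$$
C(i,j)+C(j+1,l)\le C(i,l)+C(j,j+1).
$$

**Baki–Kabadi conditions** [1]. For a symmetric matrix, inequality (iii) of sets I and III is the Demidenko inequality with $k=j+1$. Inequality (iii) of sets II and IV is the Van der Veen inequality. Condition (ii) of property $P_1$, taken with $u=i-1$ in the notation of [1], is again the Demidenko inequality with $k=j+1$.

**Warren conditions** [21]. For a symmetric matrix, sets I and III each contain

$$
C(b,b')+C(a,k)+C(k,k+1)\le C(b,k)+C(b',k)+C(a,k+1) \tag{W1}
$$

for all $a,b,b'<k<n$ with $b'\notin\{a,b\}$. Sets V and VII each contain

$$
C(a,a')+C(b,j)+C(k,k+1)\le C(a,k+1)+C(a',j)+C(b,k) \tag{W2}
$$

for all $a,a',b<k<j\le n$ with $a'\notin\{a,b\}$.
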